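# Local Power of the Measure Transformed Quasi Score Test via Coupling with a Null Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, a short proof is given of Todros's theorem that the statistic of the measure transformed Gaussian quasi score test (MT-GQST) has a non-central chi-squared limit under local alternatives. A sample from the alternative is produced by replacing a vanishing fraction of a sample from the null. Asymptotically, this replacement only shifts the score by a constant, which is the limit of a deterministic difference quotient. The theorem then follows from the ordinary central limit theorem and law of large numbers for a single i.i.d. sequence. The proof uses no triangular-array limit theorem, no empirical Hessian and no derivative of the data density. In particular, the original assumption of bounded Fisher information is not needed.

## 1. Introduction

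Rao's score test [1] requires the likelihood function of the data, while its Gaussian quasi-likelihood version [2] requires only their mean and covariance. The MT-GQST of Todros [3], which builds on the estimator of Todros and Hero [4], takes these two moments under a reweighted distribution so that outliers can be suppressed. The main result of [3], Theorem 1 there, gives the limit law of the test-statistic under local alternatives.

The proof in [3] expands the random score by the mean-value theorem. It then establishes three triangular-array limits: for the score at the moving parameter, for the empirical Hessian at an intermediate point, and for the empirical covariance. The last two rest on an expansion of the data density, which is controlled by the Fisher information. The test was developed further in [5], [6], whose proofs were not available to us for comparison.

For a related robust score test, Basu et al. [7, Theorem 6] also expand the random score. Martín and Marín [8] treat tests on correlation matrices by Le Cam's third lemma, and remark that a triangular-array central limit theorem can be used instead when the score is bounded. Le Cam's lemma cannot give the theorem of [3] in full, because the hypotheses of that theorem do not imply contiguity.

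In this paper, the alternative is reduced to the null. We edit a null sample into a sample from the alternative and compare the two. A single Cauchy–Schwarz bound shows that the difference between their scores is asymptotically deterministic and that their empirical covariances asymptotically agree. Only the mean of the score remains to be found, and this takes one line, since the score factors into a function of the parameter and a function of the data.

The ingredients are classical. The editing rule is the maximal coupling [9], and its error vanishes by Scheffé's argument [10]. Comparing normalized sums by coupling their summands is an idea of Mallows [11] and of Bickel and Freedman [12]. The computation of the mean is a finite-difference form of the familiar differentiation of an unbiased estimating equation [13]. Our contribution is to combine them into a proof that avoids both expansions and all three triangular-array arguments of [3].

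Section 2 recalls the test and Section 3 states the results. Section 4 gives an example without contiguity, and Section 5 concludes. The proofs are in the Appendices.

## 2. Measure transformed GQST: Review

We recall the definitions of [3], suppressing their dependence on the weight function. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

### 2.1. The transformed Gaussian model

Let $X\in\mathcal X\subseteq\mathbb C^p$ have distribution $P_\theta$, $\theta\in\Theta\subseteq\mathbb R^m$, with density $f(x;\theta)$ w.r.t. a $\sigma$-finite measure $\rho$. Write $\mathrm E_\theta$ for expectation under $P_\theta$. Fix a function $u\ge0$ with $0<\mathrm E_\theta[u(X)]<\infty$, and define the probability measure $Q_\theta$ by
$$
dQ_\theta=u\,dP_\theta/\mathrm E_\theta[u(X)].
$$
Let $\mu_\theta$ and $\Sigma_\theta$ be the mean and the covariance of $X$ under $Q_\theta$, where $\Sigma_\theta$ is positive definite. The circular Gaussian density with these moments is given by
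$$
\log\phi(x;\theta)=-\log\det(\pi\Sigma_\theta)-(x-\mu_\theta)^H\Sigma_\theta^{-1}(x-\mu_\theta).\tag{1}
$$
Put $\psi\triangleq\nabla_\theta\log\phi$ and $\Gamma\triangleq\nabla^2_\theta\log\phi$, and define
$$
G(\theta)\triangleq\mathrm E_\theta[u^2(X)\psi(X;\theta)\psi^T(X;\theta)],\qquad
F(\theta)\triangleq-\mathrm E_\theta[u(X)\Gamma(X;\theta)].\tag{2}
$$
As in [3], the symmetric matrix $F(\theta)$ is taken to be non-singular, and $R(\theta)\triangleq F^{-1}(\theta)G(\theta)F^{-1}(\theta)$.

### 2.2. The test-statistic

For the null hypothesis $\theta=\theta_0$, let $g(x)\triangleq u(x)\psi(x;\theta_0)$. Given $X_1,\dots,X_N$, define
$$
\eta_X\triangleq\frac1{\sqrt N}\sum_{n=1}^Ng(X_n),\qquad
\hat G_X\triangleq\frac1N\sum_{n=1}^Ng(X_n)g^T(X_n),\qquad
T\triangleq\eta_X^T\hat G_X^{-1}\eta_X.\tag{3}
$$
The MT-GQST rejects for large $T$. When $\hat G_X$ is singular we set $T=0$; this convention does not affect the limit.

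## 3. Asymptotic analysis under local alternatives

### 3.1. Regularity conditions

Fix $h\in\mathbb R^m$. The observations $X_1,\dots,X_N$ are i.i.d. from $P_{\theta_N}$, where
$$
\theta_N\triangleq\theta_0+h/\sqrt N\tag{4}
$$
belongs to $\Theta$ for all large $N$. All limits are taken as $N\to\infty$. Theorem 1 of [3] assumes that $\Theta$ is compact, together with the following conditions, whose labels we keep.

- **(A-3)** The maps $\theta\mapsto\mu_\theta$ and $\theta\mapsto\Sigma_\theta$ are of class $C^2$.
- **(A-4)** $\sup_{\theta\in\Theta}\mathrm E_\theta[u^4(X)(1+\|X\|^8)]<\infty$.
- **(A-5)** The matrices $G(\theta)$ are invertible and form a bounded family.
- **(A-6)** For $\rho$-almost every $x$, the map $\theta\mapsto f(x;\theta)$ is continuous.
- **(A-7)** The family $\{P_\theta\}$ has bounded Fisher information.

We will use neither compactness nor A-7. From A-5 we need only the invertibility of $G(\theta_0)$.

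### 3.2. Reduction to the null hypothesis

The first proposition collects everything that is needed about the Gaussian model. Its last assertion is the unbiasedness of the score, which is known from [4] and is proved again here.

**Proposition 1 (Factorization of the score).** *Under A-3 and A-4, there are a function $s:\mathcal X\to\mathbb R^q$ and a differentiable function $A:\Theta\to\mathbb R^{m\times q}$ such that*
$$
u(x)\psi(x;\theta)=A(\theta)s(x),\qquad M\triangleq\sup_{\theta\in\Theta}\mathrm E_\theta\|s(X)\|^4<\infty,\tag{5}
$$
*and*
$$
A(\theta)\,\mathrm E_\theta[s(X)]=0\quad\text{for all }\theta\in\Theta.\tag{6}
$$
[Proved in Appendix A]

Next, let $Y_1,Y_2,\dots$ be an i.i.d. sequence from $P_{\theta_0}$. Let $\eta_Y$ and $\hat G_Y$ be the quantities in (3) computed from $Y_1,\dots,Y_N$.

**Proposition 2 (Coupling with a null sample).** *Suppose that A-3, A-4 and A-6 hold. For each $N$, an i.i.d. sample $X_1,\dots,X_N$ from $P_{\theta_N}$ can be constructed jointly with $Y_1,\dots,Y_N$ so that*
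$$
\mathrm E\|\eta_X-\eta_Y-F(\theta_0)h\|^2\to0\qquad\text{and}\qquad\mathrm E\|\hat G_X-\hat G_Y\|\to0.\tag{7}
$$
[Proved in Appendix B]

### 3.3. The limit law

**Theorem 1 (Non-central chi-squared limit).** *Suppose that A-3, A-4 and A-6 hold and that $G(\theta_0)$ is invertible. Then, under the alternatives (4),*
$$
T\xrightarrow{D}\chi^2_m(\lambda),\qquad\lambda=h^TR^{-1}(\theta_0)h,
$$
*where $\chi^2_m(\lambda)$ is the law of $\|W\|^2$ for $W\sim\mathcal N(a,I_m)$ with $\|a\|^2=\lambda$.*

[Proved in Appendix C]

This contains Theorem 1 of [3]. The choice $h=0$ is allowed and gives the central chi-squared limit under the null.

## 4. Example

This section is not used in the proofs. It shows that contiguity can fail under the hypotheses of [3], and that dropping A-7 admits new models.

Take $p=m=1$, $u\equiv1$, $\Theta=[-\frac12,\frac12]$, $\theta_0=0$ and $h\neq0$. Let $B_\theta$ be the distribution on $\{-1,1\}$ with mean $\theta$, and let
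$$
P_\theta=(1-w(\theta))\,\mathcal{CN}(\theta,1-\theta^2)+w(\theta)B_\theta,
$$
where $w(\theta)=\theta^2$ or $w(\theta)=|\theta|$. Let $\rho$ be Lebesgue measure on $\mathbb C$ plus unit masses at $\pm1$. Both components have mean $\theta$ and variance $1-\theta^2$. Hence $\mu_\theta=\theta$ and $\Sigma_\theta=1-\theta^2$, and A-3, A-4 and A-6 hold.

The Gaussian component has Fisher information $J(\theta)=2(1+\theta^2)/(1-\theta^2)^2$. The function $\Gamma$ is a linear combination of $1$, $\operatorname{Re}x$ and $|x|^2$, whose means are the same under both components, so $F=J$. Moreover, $G$ is bounded and $G\ge(1-w)J>0$, which gives A-5. Since $F(0)=G(0)=2$, Theorem 1 yields $T\xrightarrow{D}\chi^2_1(2h^2)$ for both choices of $w$.

The two components are mutually singular, so for $\theta\ne0$ the Fisher information of $P_\theta$ is
$$
\frac{(w')^2}{w(1-w)}+(1-w)J+\frac{w}{1-\theta^2}.
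$$
For $w=|\theta|$ this is unbounded, and the theorem of [3] does not apply. For $w=\theta^2$ it is bounded, and the information at zero equals $2$, so A-3–A-7 all hold. Yet the event that some observation equals $\pm1$ has probability zero under the null, while under (4) its probability is
$$
1-(1-h^2/N)^N\to1-e^{-h^2}>0.
$$
Thus the alternatives are not contiguous to the null.

## 5. Conclusion

Under a suitable coupling, a local alternative acts on the MT-GQST as the deterministic shift $F(\theta_0)h$ of a null score. The non-central limit therefore requires only the limit theorems that give the null distribution. Differentiability is needed for the Gaussian working model, whereas continuity suffices for the true density.

## Appendices

### A. Proof of Proposition 1

Let $s(x)$ be $u(x)$ times the vector of all $q$ monomials of degree at most two in the real and imaginary parts of the entries of $x$. By A-3, the function (1) is a real linear combination of these monomials, with coefficients of class $C^2$ in $\theta$. Taking its gradient gives $u\psi=A(\theta)s$ with $A$ differentiable. Each monomial is at most $\max(1,\|x\|^2)$ in modulus. Hence $\|s\|^4\le q^2u^4(1+\|x\|^8)$, and $M<\infty$ by A-4.

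Writing $\partial_k=\partial/\partial\theta_k$ and $z=x-\mu_\theta$, differentiation of (1) gives
$$
[\psi(x;\theta)]_k=2\operatorname{Re}\big[(\partial_k\mu_\theta)^H\Sigma_\theta^{-1}z\big]
+\operatorname{tr}\big[\Sigma_\theta^{-1}(\partial_k\Sigma_\theta)\Sigma_\theta^{-1}(zz^H-\Sigma_\theta)\big].
$$
Both $z$ and $zz^H-\Sigma_\theta$ have mean zero under $Q_\theta$. Therefore $\mathrm E_\theta[u(X)\psi(X;\theta)]=0$, which is (6). ∎

### B. Proof of Proposition 2

Write $f_N=f(\cdot\,;\theta_N)$, $A_N=A(\theta_N)$ and $\bar s_N=\mathrm E_{\theta_N}[s(X)]$, and use the index $0$ for the same quantities at $\theta_0$. Thus $g=A_0s$.

*The coupling.* Since both densities integrate to one,
$$
\epsilon_N\triangleq\int(f_0-f_N)^+d\rho=\int(f_N-f_0)^+d\rho.
$$
The first integrand is at most $f_0$, so $\epsilon_N\to0$ by A-6 and dominated convergence.

Independently for each $n$, set $X_n=Y_n$ with probability $\min\{1,f_N(Y_n)/f_0(Y_n)\}$. Otherwise, draw $X_n$ from the density $(f_N-f_0)^+/\epsilon_N$. The second case has total probability $\epsilon_N$, so it does not arise when $\epsilon_N=0$. The pairs $(X_n,Y_n)$ are i.i.d., and $X_n$ has density $\min(f_0,f_N)+(f_N-f_0)^+=f_N$.

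The difference $s(X_1)-s(Y_1)$ vanishes outside an event of probability $\epsilon_N$, and by (5) its norm has fourth moment at most $16M$. The Cauchy–Schwarz inequality gives
$$
\delta_N^2\triangleq\mathrm E\|s(X_1)-s(Y_1)\|^2\le\sqrt{16M\epsilon_N}\to0.\tag{8}
$$
In particular, $\bar s_N\to\bar s_0$.

*The score.* The vector
$$
\eta_X-\eta_Y=\frac1{\sqrt N}\sum_{n=1}^NA_0\big(s(X_n)-s(Y_n)\big)
$$
has i.i.d. summands, so the trace of its covariance is at most $\|A_0\|^2\delta_N^2\to0$. By (6), $A_0\bar s_0=A_N\bar s_N=0$. Its mean is therefore
$$
\sqrt N\,A_0\bar s_N=-\sqrt N\,(A_N-A_0)\,\bar s_N\;\longrightarrow\;-\dot A\,\bar s_0,
$$
where $\dot A\triangleq\sum_kh_k\partial_kA(\theta_0)$. Differentiating the identity in (5) in the direction $h$ gives $u(x)\Gamma(x;\theta_0)h=\dot As(x)$. Hence $-\dot A\bar s_0=F(\theta_0)h$ by (2), and the first limit in (7) follows.

*The empirical covariance.* For real vectors, $\|aa^T-bb^T\|\le\|a-b\|(\|a\|+\|b\|)$. Apply this to $a=g(X_n)$ and $b=g(Y_n)$. By the Cauchy–Schwarz inequality, (5) and (8),
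$$
\mathrm E\|\hat G_X-\hat G_Y\|\le2\|A_0\|^2M^{1/4}\delta_N\to0.\qquad∎
$$

### C. Proof of Theorem 1

Write $F=F(\theta_0)$ and $G=G(\theta_0)$. The law of $T$ depends only on the law of the sample, so we may use the sample of Proposition 2.

The vectors $g(Y_1),g(Y_2),\dots$ form a single i.i.d. sequence, with mean zero by (6) and covariance $G$ by (2). The classical central limit theorem and law of large numbers give $\eta_Y\xrightarrow{D}\mathcal N(0,G)$ and $\hat G_Y\xrightarrow{P}G$. By (7) and Slutsky's theorem [14, Ch. 2],
$$
(\eta_X,\hat G_X)\xrightarrow{D}(Z,G),\qquad Z\sim\mathcal N(Fh,G).
$$
Since $G$ is positive definite, the map $(z,C)\mapsto z^TC^{-1}z$ is continuous at every point $(z,G)$. Hence $T\xrightarrow{D}\|G^{-1/2}Z\|^2$. Finally, $G^{-1/2}Z\sim\mathcal N(G^{-1/2}Fh,I_m)$, and by the symmetry of $F$,
$$
\|G^{-1/2}Fh\|^2=h^TFG^{-1}Fh=h^TR^{-1}(\theta_0)h.\qquad∎
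$$
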